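# On the Sharp Convergence Region of Gradient Descent with Fixed-Rank Matrices: Beyond the Noiseless Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze preconditioned Riemannian gradient descent (RGD) for minimizing a quadratic function over the matrices of rank $k$. The local convergence theorem of Dong, Gao, Huang and Gallivan assumes noiseless rank-$k$ data and restricted positive definiteness. We assume only an upper curvature bound and quadratic growth at the minimizer $X^\star$. In matrix sensing, this covers Gaussian noise of any variance. Let $\kappa$ be the ratio of the two constants. We prove that RGD converges linearly from every point within $(4-o(1))\sigma_k(X^\star)/\sqrt\kappa$ of $X^\star$ as $\kappa\to\infty$, and that the constant 4 is exact. On the same region, prescribed stepsizes reduce the iteration count from $O(\kappa\log\frac1\varepsilon)$ to the optimal $O(\sqrt\kappa\log\frac1\varepsilon)$. The constants do not depend on the dimensions, the rank or the condition number of $X^\star$.

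**Keywords:** fixed-rank matrices, Riemannian preconditioning, quadratic growth, region of attraction, noisy matrix recovery

## 1 Introduction

Many estimation problems fit a low-rank matrix to linear observations. They have the form
$$\min_{X\in\mathcal M_k} f(X)=\tfrac12\langle X,\mathcal A X\rangle-\langle B,X\rangle,$$
where $\mathcal M_k$ is the set of real $m\times n$ matrices of rank $k$ and $\mathcal A$ is a symmetric operator. The RGD algorithm of Mishra et al. [2], also called ScaledGD, writes $X=GH^{\mathrm T}$ and iterates
$$G_+=G-\theta\,\nabla f(X)H(H^{\mathrm T}H)^{-1},\qquad H_+=H-\theta\,\nabla f(X)^{\mathrm T}G(G^{\mathrm T}G)^{-1}.\tag{1}$$

Dong, Gao, Huang and Gallivan [1, §4.2] proved local linear convergence of (1) when $B=\mathcal AX^\star$ with $X^\star\in\mathcal M_k$, and $\mathcal A$ has the restricted positive definiteness (RPD) property. Their radius is of order $\sigma_k(X^\star)/\kappa$ at most, where $\kappa$ is the restricted condition number of $\mathcal A$. Tong, Ma and Chi [3] obtained the radius $0.1\,\sigma_k(X^\star)/\sqrt\kappa$, in a scaled distance between factors, with rate $1-\Omega(1/\kappa)$. They allow non-quadratic losses, but their minimizer is also an unconstrained one of rank $k$. Li and Huang [4] recently lowered the sample size for Gaussian measurements.

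With noisy data, or a hidden matrix of rank above $k$, the gradient $\nabla f(X^\star)$ no longer vanishes. General theory then gives a linear rate in an unspecified neighborhood of a nondegenerate minimizer [5, Theorem 4.5.6]. Barber and Ha [6] give explicit guarantees for projected gradient descent when the gradient is small relative to $\sigma_k(X^\star)$. We ask how large the convergence region of (1) is without such a restriction, and how fast (1) can converge there.

| Reference | Hypotheses | Radius $/\,\sigma_k(X^\star)$ | Iterations |
|---|---|---|---|
| [1] | RPD, $\nabla f(X^\star)=0$ | $O(1/\kappa)$ | linear rate |
| [3] | restricted strong convexity, $\nabla f(X^\star)=0$ | $0.1/\sqrt\kappa$ | $O(\kappa\log\frac1\varepsilon)$ |
| Theorem 8(i), constant step | quadratic growth | $(4-o(1))/\sqrt\kappa$ | $O(\kappa\log\frac1\varepsilon)$ |
| Theorem 8(ii), prescribed steps | quadratic growth | $(4-o(1))/\sqrt\kappa$ | $O(\sqrt\kappa\log\frac1\varepsilon)$ |
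| Limits (Proposition 9) | RPD, $\nabla f(X^\star)=0$ | $<4/\sqrt\kappa$ | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ |

*Table 1: Local guarantees for (1), for large $\kappa$.*

Concerning the rate, Li and Lin [7] accelerate a factored method by momentum. Their radius is proportional to $1/\kappa$, and their constants depend on the conditioning of the solution. Acceleration by stepsizes alone is classical for linear systems [8, 9, 10]. It has recently been used to find stationary points of nonconvex functions [11, 12]. For general smooth strongly convex functions, however, no predetermined stepsizes attain the $\sqrt\kappa$ rate [14].

### 1.1 Contributions

First, we remove the noiseless assumption and replace RPD by a growth condition at one point. The operator $\mathcal A$ may even be indefinite. Second, we determine the convergence radius of RGD, including its asymptotic constant. Third, we attain the optimal rate on that whole region without changing the update (1).

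All three results rest on one fact: in the factors $(G,H)$, the function $f-f(X^\star)$ is a nonnegative quartic polynomial. Nonnegativity controls its cubic part, as in the work of Fefferman and Phong [15].

### 1.2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The projectors onto the column and row spaces of $X$ are $P_U,P_V$, and those of $X^\star$ are $P_{U^\star},P_{V^\star}$. We put $E=X-X^\star$. The letters $c,C$ denote positive absolute constants that may change between lines.

The $(\beta,2k)$-RPD property [19], with $0\le\beta<1$, means that
$$(1-\beta)\|Z\|^2\le\langle Z,\mathcal AZ\rangle\le(1+\beta)\|Z\|^2\qquad\text{if }\operatorname{rank}Z\le2k.$$
We work under the following hypothesis instead.

**Assumption 1.** There are $X^\star\in\mathcal M_k$ and $0<\mu\le L$ such that
$$|\langle Z,\mathcal AZ\rangle|\le L\|Z\|^2\quad(\operatorname{rank}Z\le2k),\qquad f(X)-f(X^\star)\ge\tfrac\mu2\|X-X^\star\|^2\quad(X\in\mathcal M_k).$$
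We set $\kappa=L/\mu$.

By continuity, the growth condition extends to the set $\mathcal M_{\le k}$ of matrices of rank at most $k$. The setting of [1] is a special case, with $\mu=1-\beta$ and $L=1+\beta$.

**Normalization.** The iteration (1) commutes with rescaling $X$ and $B$ together, and with rescaling $f$ and $1/\theta$ together. In Sections 2 and 3 we therefore assume
$$\sigma_k(X^\star)=1,\qquad L=1/200.\tag{2}$$

### 1.3 Organization

Section 2 describes the metric and the stepsizes. Section 3 gives the main estimates for RGD, and Section 4 deduces the convergence results. Section 5 concludes. Proofs are in the appendices.

## 2 The algorithm on the total space

### 2.1 The preconditioned metric

For $x=(G,H)$, put $X=\pi(x)=GH^{\mathrm T}$ and $\varphi(x)=f(X)-f(X^\star)\ge0$. To a direction $\xi=(\xi_G,\xi_H)$ we associate its *components*
$$\xi_1=\xi_GH^{\mathrm T},\qquad \xi_2=G\xi_H^{\mathrm T}.$$
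When $X\in\mathcal M_k$, these range bijectively over the pairs with $\xi_1=\xi_1P_V$ and $\xi_2=P_U\xi_2$.

The metric of [2] is $\|\xi\|_x^2=\|\xi_1\|^2+\|\xi_2\|^2$. In it, the gradient of a function $F\circ\pi$ has components $(\nabla F\,P_V,\ P_U\nabla F)$, and (1) reads $x_+=x-\theta\operatorname{grad}\varphi(x)$. We write
$$\gamma(x)=\|\operatorname{grad}\varphi(x)\|_x,\qquad q(\xi)=\xi_G\xi_H^{\mathrm T},\qquad\mathcal R=\{x:\|\pi(x)-X^\star\|\le\tfrac12\}.$$

**Lemma 2.** Let $x\in\mathcal R$.

1. We have $\pi(x+\xi)=X+\xi_1+\xi_2+q(\xi)$ and $\|q(\xi)\|_*\le\|\xi\|_x^2/(2\sigma_k(X))$. For every $x'$,
$$\big|\|\xi\|_{x'}-\|\xi\|_x\big|\le2\|x'-x\|_x\|\xi\|_x.$$
2. The homogeneous parts of degrees 2, 3 and 4 of $\xi\mapsto\varphi(x+\xi)$ are bounded in modulus by $3L\|\xi\|_x^2$, $2L\|\xi\|_x^3$ and $L\|\xi\|_x^4$.
3. We have $\varphi(x)\le L\|E\|^2$, $\gamma(x)^2\le\varphi(x)/8$, and $\varphi(x-\operatorname{grad}\varphi(x))\le\varphi(x)-\gamma(x)^2/2$.

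### 2.2 Prescribed stepsizes

This subsection is needed only for the accelerated rate. A *word* is a finite list of stepsizes $\theta_t$. Its *symbols* are the polynomials
$$P(\lambda)=\prod_t(1-\theta_t\lambda),\qquad Q(\lambda)=\frac{1-P(\lambda)}\lambda .$$
Products and powers of words denote concatenation, read from left to right.

Fix a depth $D\ge1$. For $0\le l\le D$, put $w_l=D-l+1$ and $j(l)=\max\{1,\,l-\lceil2\log_2w_l\rceil\}$. For $\alpha\in[\frac\pi4,\frac\pi2]$, define *blocks* $\mathsf B_l(\alpha)$ and *sweeps* $\mathsf S_l$ of level $l$ by $\mathsf B_0(\alpha)=(1/\sin^2\alpha)$ and, for $l\ge1$,
$$\mathsf S_l=\mathsf B_{l-1}(\tfrac\pi2)^{16}\cdots\mathsf B_0(\tfrac\pi2)^{16},$$
$$\mathsf B_l(\alpha)=\underbrace{\mathsf B_{l-1}(\alpha_{l-1})\cdots\mathsf B_0(\alpha_0)}_{\text{head}}\ \underbrace{\mathsf S_{j(l)}\cdots\mathsf S_1}_{\text{tail}}\ \Big(\frac1{\sin^2(2^{-l}\alpha)}\Big),\qquad\alpha_a=\tfrac\pi2-2^{a-l}\alpha .$$

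The *children* of a sweep are the blocks displayed in its definition. The children of a block are the blocks of its head and the children of the sweeps in its tail.

Without the tails, this is the ordering of Chebyshev steps due to Lebedev and Finogenov [9], in the reversed form of [10]. The same binary splitting is used in [13]. The tails damp the nonlinear errors before each long step.

**Lemma 3.** The following hold for $\lambda\in[0,1]$.

1. A block or sweep of level $l$ has length at most $C2^l$, stepsize sum at most $C4^l$, and $|P|\le1$. The sweep $\mathsf S_l$ has $|P|\le(1+4^{l-1}\lambda)^{-16}$.
2. Every suffix of a block of level $l$ has $|P|\le\max(1,4^{l+1}\lambda)^2$. In a sweep, the steps after any given step of a child of level $a$ have $|P|\le\min\{1,C(1+4^a\lambda)^{-2}\}$.
3. For $\lambda\le\frac12$, a block of level $l$ has $\lambda Q^2\le\Gamma_l(1-P^2)$, where $\Gamma_l=C_04^lw_l^4$ and $C_0\ge1$ is absolute. The stepsize sum $\Theta$ of $\mathsf S_l$ satisfies $\Theta\ge4^l$ and $(Q-\Theta P)^2\le C16^l(1-P^2)$.

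## 3 Main estimates for RGD

### 3.1 The direction to the minimizer

We measure the error by the convex quadratic
$$W=\tfrac12\|E\|^2-\tfrac14\|P_{U^\star}EP_{V^\star}\|^2,\qquad\tfrac14\|E\|^2\le W\le\tfrac12\|E\|^2,$$
viewed as a function of $X$ or of $x$. The next lemma is the source of the constant 4.

**Lemma 4.** Suppose that $\|E\|\le c$. There is a direction $d$ with $\pi(x-d)=X^\star$ such that $\|d\|_x\le C\|E\|$, $\|d-\operatorname{grad}W(x)\|_x\le C\|E\|^2$, and
$$\mathrm D\varphi(x)[d]\ge\varphi(x)-C\|E\|^4.\tag{3}$$
If moreover $\sqrt{2\kappa W}\le4$, then
$$\mathrm D\varphi(x)[d]\ge\Big(2-\tfrac12\sqrt{2\kappa W}-C\|E\|\Big)\varphi(x).\tag{4}$$

### 3.2 The effect of a sweep

Although $\nabla f(X^\star)$ need not vanish, $\varphi$ behaves locally like a least-squares cost with a small residual.

**Lemma 5.** Let $0<\rho\le\frac1{16}$, $z\in\mathcal R$ and $\varphi(z)\le2\rho^2$. Use the inner product at $z$. There are a positive definite operator $J$ with $J^2\preceq\frac12I$ and a vector $r$ with $\|r\|\le C\rho$ such that $\operatorname{grad}\varphi(z)=Jr$ and the following hold.

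1. If $\varphi(z+\xi)\le2\rho^2$, then $\|J\xi\|\le C(\rho+\|\xi\|^2)$.
2. Let $\|\xi\|^2\le\rho$, and put $y=r+J\xi$ and $\rho_\xi=\rho+\|J\xi\|$. Then
$$\big|\varphi(z+\xi)-\varphi(z)-\tfrac12\|y\|^2+\tfrac12\|r\|^2\big|\le C\rho_\xi\|\xi\|^2.\tag{5}$$
Also $\operatorname{grad}\varphi(z+\xi)=Jy+\epsilon$, where for all $v$
$$|\langle\epsilon,v\rangle|\le C\big(\rho_\xi\|\xi\|\|v\|+\|\xi\|^2\|Jv\|\big).\tag{6}$$

Consequently, a sweep of $O(N)$ iterations acts like one implicit gradient step of size about $N^2$.

**Proposition 6.** There are absolute constants $c_1,C_1>0$ with the following property. Let $N=2^D$, $\|X_0-X^\star\|\le\frac14$ and $\rho=\varphi(x_0)^{1/2}\le c_1/N^2$. Run (1) with the word $\mathsf S_D$. Let $\Theta$ be its stepsize sum and $z$ the last iterate. Then all iterates lie in $\mathcal R$ and satisfy
$$\varphi(x_t)\le2\rho^2,\qquad\|x_t-x_0\|_{x_0}+\|X_t-X_0\|\le CN\rho.\tag{7}$$
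The number $\Delta=\varphi(x_0)-\varphi(z)+C_1N^2\rho^3$ is nonnegative. For every $d$ with $\varphi(z-d)=0$,
$$\big|\langle d,x_0-z\rangle_z-\Theta\,\mathrm D\varphi(z)[d]\big|\le CN^2(\rho+\|d\|_z^2)\sqrt\Delta+CN^3\rho^2\|d\|_z.\tag{8}$$

## 4 Convergence in low-rank matrix recovery

We now drop the normalization (2).

### 4.1 Critical points and quadratic growth

**Proposition 7.** Let $f(X)=\frac12\|\Phi X-b\|^2$ up to a constant, where $\Phi$ maps into $\mathbb R^p$ and $\Phi^*\Phi$ has the $(\beta,2k)$-RPD property. Put $L=1+\beta$.

1. Let $X^\star$ be a critical point of $f$ on $\mathcal M_k$. Assumption 1 holds with $\mu=1-\beta-\|\nabla f(X^\star)\|_2/\sigma_k(X^\star)$ whenever this number is positive.
2. Let $b\sim\mathcal N(\Phi M,s^2I)$, with $\operatorname{rank}M\le k$ and any $s>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$, Assumption 1 holds at the rank-constrained least-squares estimator $X^\star$ with $\mu=(1-\beta)\delta/(2p)$.

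The first part is a known type of condition; compare [6]. For the best rank-$k$ approximation of a matrix $B$, it gives $1/\kappa=1-\sigma_{k+1}(B)/\sigma_k(B)$. The second part quantifies the principle that quadratic growth is generic [18].

### 4.2 Convergence analysis

**Theorem 8.** For every $\eta\in(0,1]$ there are $c_\eta,C_\eta>0$, depending only on $\eta$, with the following property. Let Assumption 1 hold, and let $x_0$ be any factorization of a matrix $X_0\in\mathcal M_k$ with
$$\|X_0-X^\star\|\le\min\Big\{\frac{4-\eta}{\sqrt\kappa},\,c_\eta\Big\}\,\sigma_k(X^\star).$$

(i) With the constant stepsize $\theta=1/(200L)$, the iterates of (1) stay in $\mathcal M_k$ and
$$\|X_t-X^\star\|^2\le C_\eta\,e^{-c_\eta t/\kappa}\,\|X_0-X^\star\|^2\qquad(t\ge0).$$
This stepsize always passes the Armijo test with parameter at most $\frac12$. The bound therefore holds for [1, Algorithm 1] with this trial stepsize.

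(ii) There is a sequence of positive stepsizes, depending only on $(L,\kappa,\eta)$, for which the iterates of (1) stay in $\mathcal M_k$ and
$$\|X_t-X^\star\|^2\le C_\eta\,e^{-c_\eta t/\sqrt\kappa}\,\|X_0-X^\star\|^2\qquad(t\ge0).$$

In both cases $f(X_t)-f(X^\star)\le L\|X_t-X^\star\|^2$.

For large $\kappa$, the minimum equals its first term. Neither the constant 4 nor the exponent in (ii) can be improved, even in the setting of [1].

**Proposition 9.** Let $m,n>k$, $0<\beta<1$ and $\kappa=\frac{1+\beta}{1-\beta}$. Each statement below holds for some instance with the $(\beta,2k)$-RPD property and $B=\mathcal AX^\star$.

1. If $\beta\ge1/\sqrt2$, then (1) has a fixed point, common to all stepsizes, at distance $\frac{4\sqrt\kappa}{\kappa+1}\sigma_k(X^\star)$ from $X^\star$.
2. Consider the methods for which the columns of $X_{t+1}$ lie in the span of the columns of $X_0,\nabla f(X_0),\dots,\nabla f(X_t)$. They include (1) with any stepsize rule. The ratio $\|X_0-X^\star\|/\sigma_k(X^\star)$ can be made arbitrarily small while all these methods satisfy
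$$\|X_t-X^\star\|^2\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2t}\|X_0-X^\star\|^2\qquad\text{for }t\le\frac{m-k}2.$$

The two constructions adapt the angle criterion of Zhang, Sojoudi and Lavaei [16] and Nesterov's tridiagonal example [17].

**Discussion.** The constants $c_\eta,C_\eta$ are not optimized, and we do not claim that the stepsizes in (ii) are efficient in practice. They are used without line search, and $f$ need not decrease at each step. Unlike [3], we treat only quadratic $f$.

### 4.3 Results adapted to the noiseless case

For moderate $\kappa$, the radius in Theorem 8 is an unspecified constant. In the noiseless case it can be made explicit.

**Proposition 10.** Let Assumption 1 hold with $\mathcal A\succeq0$ and $B=\mathcal AX^\star$. For every $\kappa\ge1$, the conclusion of Theorem 8(ii) holds with absolute constants whenever $\|X_0-X^\star\|\le\sigma_k(X^\star)/(2\sqrt\kappa)$.

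This ball contains the regions of [1] and [3] for every $\kappa$.

## 5 Conclusion

Local linear convergence of preconditioned RGD requires neither a low-rank ground truth nor restricted convexity. Quadratic growth suffices. It gives a radius asymptotic to $4\sigma_k(X^\star)/\sqrt\kappa$, and the optimal first-order rate is attainable within that radius. The exact radius for each finite $\kappa$ remains open.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.** Since $H^{\mathrm T}X^\dagger G=I$, any two directions satisfy $\xi_G\zeta_H^{\mathrm T}=\xi_1X^\dagger\zeta_2$. Also $\|X^\dagger\|_2=1/\sigma_k(X)\le2$. Part 1 follows by applying this to the pairs $(\xi,\xi)$, $(\xi,x'-x)$ and $(x'-x,\xi)$.

We record three facts.

- By polarization, $|\langle Y,\mathcal AZ\rangle|\le L\|Y\|\|Z\|$ when both matrices have rank at most $k$. If one has rank at most $2k$, splitting its SVD gives the bound with $\sqrt2L$.

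- Let $X'\in\mathcal M_k$, and let $Y$ be *normal* at $X'$, that is, $X'^{\mathrm T}Y=0$ and $YX'^{\mathrm T}=0$. Then
$$|\langle Y,X-X'\rangle|\le\frac{\|Y\|_2}{2\sigma_k(X')}\|X-X'\|^2\qquad(X\in\mathcal M_{\le k}).\tag{9}$$
Indeed, scale $Y$ so that $\|Y\|_2=\sigma_k(X')$. By the Eckart–Young theorem, $X'$ is a best rank-$k$ approximation of $X'\pm Y$. Now expand $\|X-X'\mp Y\|^2\ge\|Y\|^2$.

- The matrix $S^\star=\nabla f(X^\star)$ is normal at $X^\star$ by optimality, and $\|S^\star\|_2\le L$. To prove the bound when $S^\star\ne0$, let $(u,v)$ be its top singular pair and $(u_k,v_k)$ the $k$-th singular pair of $X^\star$. Then $X=X^\star-u_kv_k^{\mathrm T}-uv^{\mathrm T}$ has rank $k$, so $0\le f(X)-f(X^\star)\le L-\|S^\star\|_2$.

Hence $\|\nabla f(X)\|_2\le L+\sqrt2L\|E\|\le2L$ on $\mathcal R$. Put $a=\xi_1+\xi_2$. The three homogeneous parts are
$$\tfrac12\langle a,\mathcal Aa\rangle+\langle\nabla f(X),q\rangle,\qquad\langle a,\mathcal Aq\rangle,\qquad\tfrac12\langle q,\mathcal Aq\rangle .$$
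Part 2 follows from $\|a\|\le\sqrt2\|\xi\|_x$ and $\|q\|_*\le\|\xi\|_x^2$.

By (9), $\varphi(x)=\langle S^\star,E\rangle+\frac12\langle E,\mathcal AE\rangle\le L\|E\|^2$. For $\|\xi\|_x\le1$, part 2 gives
$$0\le\varphi(x+\xi)\le\varphi(x)+\mathrm D\varphi(x)[\xi]+6L\|\xi\|_x^2 .$$
Taking $\xi$ of length $\sqrt{\varphi/(6L)}$ against the gradient gives $\gamma^2\le24L\varphi\le\varphi/8$. Taking $\xi=-\operatorname{grad}\varphi(x)$ gives the last claim. ∎

**Proof of Lemma 3.** *Part 1.* Write $\lambda=\sin^2\vartheta$, $s_l=\sin^2(2^l\vartheta)$ and $T_{l,\alpha}=1-s_l/\sin^2\alpha$. From $s_{l+1}=4s_l(1-s_l)$ we get $T_{l+1,\alpha}=T_{l,\pi/2-\alpha/2}\,T_{l,\alpha/2}$. Therefore
$$T_{0,2^{-l}\alpha}\prod_{a<i}T_{a,\alpha_a}=T_{i,2^{i-l}\alpha}\qquad(0\le i\le l).\tag{10}$$
The first factor is the symbol of the last step of $\mathsf B_l(\alpha)$. By induction, the symbol of this block satisfies $|P|\le|T_{l,\alpha}|\le1$. For $l\ge1$ it also satisfies $|P|\le|P_{\mathsf S_{j(l)}}|$.

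It follows that $|P_{\mathsf S_l}|\le F_l^{16}$, where $F_l=\prod_{a<l}(1-s_a)=s_l/(4^l\lambda)\in[0,1]$. The bound for sweeps follows from
$$F_{l+1}=F_l(1-4^l\lambda F_l)\le\frac{F_l}{1+4^l\lambda F_l}\le\frac1{1+4^l\lambda}.$$

Let $\Lambda_l$ be the total length of one block of each level below $l$. Then $\Lambda_1=1$ and
$$\Lambda_{l+1}=2\Lambda_l+16\sum_{i=1}^{j(l)}\Lambda_i+1\le2\Lambda_l\big(1+17\cdot2^{j(l)-l}\big),$$
where we used $\Lambda_{i+1}\ge2\Lambda_i$. The numbers $2^{j(l)-l}\le2^{1-l}+w_l^{-2}$ have a sum bounded independently of $D$. Hence $\Lambda_l\le C2^l$.

Markov's inequality states that a polynomial of degree $\nu$ bounded by 1 on $[0,1]$ has derivative at most $2\nu^2$ there. It gives
$$|P'|\le C4^l,\qquad|P''|\le C16^l.\tag{11}$$
The stepsize sum equals $-P'(0)$.

*Part 2.* Put $\chi_l=\max(1,4^{l+1}\lambda)$. Suffixes of blocks of level 0 have $|P|\le1$. Suppose the block bound holds at a level $a\ge1$. A suffix of such a child, together with the rest of its sweep, has
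$$|P|\le\chi_a^2(1+u)^{-16},\qquad u=4^{a-1}\lambda,$$
because the rest consists of complete blocks and ends with $\mathsf S_a$. Since $\chi_a=\max(1,16u)\le\min\{(1+u)^8,16(1+u)\}$, this gives the claim for sweeps. For $a=0$ that claim is immediate.

Now take a nonempty suffix of $\mathsf B_l(\alpha)$, and assume the block bound below level $l$. Note that $\sin^2(2^{i-l}\alpha)\ge4^{i-l}/2$. In particular, the last step is at most $2\cdot4^l$, so its symbol is at most $\chi_l$ in modulus.

If the suffix starts after the head, the steps before the last contribute a factor at most 1, and we are done. If it starts in the head child of level $i$, then (10) gives
$$|P|\le\chi_i^2\max\{1,\ 2\cdot4^{l-i}\min(1,4^i\lambda)\}.$$
When $\chi_i=1$, this is at most $\chi_l$. Otherwise it is at most $16^{l-i}\chi_i^2=\chi_l^2$.

*Part 3.* By (11), $0\le Q\le C4^l$. For a block we have $\lambda Q^2=Q(1-P)$, so it suffices to show $1+P\ge c/w_l^4$. If $l=0$ or $\lambda\le c4^{-l}$, then $P\ge0$. Otherwise use $|P|\le(1+4^{j(l)-1}\lambda)^{-1}$ and $2^{l-j(l)}\le2w_l^2$.

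For a sweep, part 1 gives $\Theta\ge4^l$ and $1-P^2\ge c\min(1,4^l\lambda)$. By (11), both $|Q-\Theta|$ and $\Theta|1-P|$ are at most $C4^l\min(1,4^l\lambda)$. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 4.** Use singular bases of $X$, so that $X=\operatorname{diag}(\Sigma,0)$ and $E$ has blocks $E_{ij}$. Put $R=(I-\frac12E_{11}\Sigma^{-1})^{-1}$, and define $d$ by its components
$$d_1=\begin{pmatrix}\frac12E_{11}&0\\E_{21}(I-\frac12\Sigma^{-1}RE_{11})^{-1}&0\end{pmatrix},\qquad d_2=\begin{pmatrix}\frac12RE_{11}&RE_{12}\\0&0\end{pmatrix}.$$
Multiplying out shows that $\pi(x-d)=(X-d_1)X^\dagger(X-d_2)$ agrees with $X^\star$ in the blocks $(1,1)$, $(1,2)$ and $(2,1)$. Both matrices have rank at most $k$, and the $(1,1)$ block is invertible. So they are equal.

The projectors of $X$ and $X^\star$ differ by at most $\|E\|$ in spectral norm. For instance,
$$\|P_U-P_{U^\star}\|_2=\|(I-P_U)X^\star X^{\star\dagger}\|_2\le\|E\|.$$
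Hence $\nabla W=E-\frac12P_UEP_V+O(\|E\|^2)$. Comparing components gives $d=\operatorname{grad}W+O(\|E\|^2)$ and $\|d\|_x^2\le2W(1+C\|E\|)$. By Lemma 2, the matrix $q=q(d)$ satisfies
$$\|q\|\le(1+C\|E\|)\,W.\tag{12}$$

Consider $X(s)=\pi(x-d+sd)$ for $s\in\mathbb R$. This quadratic curve lies in $\mathcal M_{\le k}$ and has leading coefficient $q$. It satisfies $X(0)=X^\star$, $X(1)=X$ and $X'(1)=E+q$. By Assumption 1,
$$f(X(s))-f(X^\star)-\tfrac\mu2\|X(s)-X^\star\|^2=s^2\psi(s),$$
where $\psi$ is a nonnegative polynomial of degree at most 2. Its quadratic coefficient is at most $\frac L2\|q\|^2$. Its discriminant is nonpositive, so $|\psi'(1)|\le\|q\|\sqrt{2L\psi(1)}$.

Put $u=\frac\mu2\|E\|^2$, so that $\varphi(x)=u+\psi(1)$. Differentiating at $s=1$ gives
$$\mathrm D\varphi(x)[d]\ge2\varphi(x)-\mu\|E\|\|q\|-\|q\|\sqrt{2L\psi(1)}.$$
The middle term is at most $C\|E\|\varphi(x)$ in modulus. The last is at most $\frac12\psi(1)+L\|q\|^2$, which proves (3). By (12) and $W\le\|E\|\sqrt{W/2}$, the last term is also at most
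$$(1+C\|E\|)\sqrt{2\kappa W}\sqrt{u\psi(1)}\le\tfrac12(1+C\|E\|)\sqrt{2\kappa W}\,\varphi(x).$$
This proves (4). ∎

**Proof of Lemma 5.** Expand into homogeneous parts:
$$\varphi(z+\xi)=\varphi(z)+\langle g,\xi\rangle+\tfrac12\langle\xi,\mathcal H\xi\rangle+\varphi_3(\xi)+\varphi_4(\xi).$$
Nonnegativity at $\pm\xi$ gives
$$|\langle g,\xi\rangle+\varphi_3(\xi)|\le2\rho^2+\tfrac12\langle\xi,\mathcal H\xi\rangle+\|\xi\|^4.$$
Taking $\|\xi\|^2=\rho$ shows that $\mathcal H\succeq-6\rho I$. Put $J=(\mathcal H+7\rho I)^{1/2}$ and $r=J^{-1}g$. Then $\rho I\preceq J^2\preceq(6L+7\rho)I\preceq\frac12I$.

Using the last inequality at $\xi$ and at $2\xi$ separates the two odd terms:
$$|\langle g,\xi\rangle|+|\varphi_3(\xi)|\le C(\rho^2+\|J\xi\|^2+\|\xi\|^4).$$
If we scale $\xi$ so that $\|J\xi\|=\rho$, then $\|\xi\|^2\le\rho$, and we obtain $\|r\|\le C\rho$. If we scale it so that $\|J\xi\|=\|\xi\|^2$, then $\|\xi\|^2\ge\rho$. By homogeneity we obtain, for all $\xi$,
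$$|\varphi_3(\xi)|\le C\|J\xi\|\|\xi\|^2.\tag{13}$$

So for every $\xi$, the left side of (5) is at most $C(\rho+\|J\xi\|+\|\xi\|^2)\|\xi\|^2$. This proves (5). Solving the resulting quadratic inequality for $\|J\xi\|$ proves part 1.

Next, $\mathrm D\varphi_3(\xi)[v]=\frac12\big(\varphi_3(\xi+v)-\varphi_3(\xi-v)\big)-\varphi_3(v)$. Applying (13) for unit $\xi,v$ and rescaling gives
$$|\mathrm D\varphi_3(\xi)[v]|\le C\big(\|J\xi\|\|\xi\|\|v\|+\|\xi\|^2\|Jv\|\big).$$
The terms $7\rho\xi$ and $\nabla\varphi_4(\xi)$ have norm at most $C\rho\|\xi\|$. Thus (6) holds for the gradient taken in the metric at $z$, and that gradient has norm at most $C\rho_\xi$. By Lemma 2, passing to the metric at $z+\xi$ changes it by at most $C\rho_\xi\|\xi\|$. ∎

**Proof of Proposition 6.** We may assume $\rho>0$. Write $O_l(h)$ for a quantity of size at most $Cw_l^Ch$, with constants independent of $c_1\le1$. Since $w_a\le w_l(1+l-a)$ for $a\le l$, we have
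$$\sum_{a\le l}O_a(2^{sa})=O_l(2^{sl})\qquad\text{for each fixed }s>0.$$
Also $2^{l-j(l)}=O_l(1)$ and $O_l(2^l)\le CN$.

We prove that every block occurring in the run, of level $l$ and leading from $x_u$ to $x_v$, satisfies
$$\varphi(x_v)+\frac{\|x_v-x_u\|_{x_0}^2}{8\Gamma_l}\le\varphi(x_u)+\frac{2^{l-D}}{102}\rho^2.\tag{14}$$
Every step is the last step of exactly one block, so we induct on time. Assume (14) for all blocks completed by time $t_*$. The constants in (14) are fixed, so those below do not grow during the induction.

*Step 1: prefixes.* Consider a proper prefix of a block of level $i$, or any prefix of a sweep of level $i$. It consists of complete children followed by a proper prefix of one child. A word of level $i'$ has at most $17(i'-a)$ children of level $a$. By recursion, the prefix is a concatenation of complete blocks, at most $17(i-a)^2$ of each level $a<i$.

We sum (14) over these blocks, using $17\sum_{s\ge1}s^22^{-s}=102$, and apply Cauchy–Schwarz. If the word starts at time $u$ and $t\le t_*$ lies in it, then
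$$\|x_t-x_u\|_{x_0}^2\le O_i(4^i)\,\big(\varphi(x_u)-\varphi(x_t)+2^{i-D}\rho^2\big),\tag{15}$$
and the bracket is nonnegative. At the end of a completed block, this follows from (14) itself.

Applied to $\mathsf S_D$, this proves (7) up to time $t_*$. Note that $N\rho\le\sqrt{c_1\rho}$. For small $c_1$, the iterates so far therefore lie in $\mathcal R$, their norms agree within a factor $\sqrt2$, and their mutual distances are at most $\sqrt\rho$. In particular, $x_{t_*+1}$ is defined. By (15), the iterates within any block or sweep of level $i$ have diameter $O_i(2^i\rho)$.

*Step 2: propagation of errors.* Let $u\le v\le t_*$, and apply Lemma 5 at $x_v$. Put $\xi_t=x_t-x_v$ and $y_t=r+J\xi_t$. Then $\|J\xi_t\|+\|y_t\|\le C\rho$ and $\xi_{t+1}=\xi_t-\theta_t(Jy_t+\epsilon_t)$.

Let $P,Q$ be the symbols of steps $u,\dots,v-1$, and let $P_{>t}$ be the symbol of steps $t+1,\dots,v-1$. Evaluating symbols at $J^2$, we solve the recursion:
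$$-\xi_u=-QJy_u+e,\qquad r=Py_u+Je,\qquad e=-\sum_{t=u}^{v-1}\theta_tP_{>t}\,\epsilon_t.\tag{16}$$
By (6), step $t$ contributes to $\|J^\nu e\|$ at most
$$C\theta_t\Big(\rho\|\xi_t\|\sup_\lambda\lambda^{\nu/2}|P_{>t}|+\|\xi_t\|^2\sup_\lambda\lambda^{(\nu+1)/2}|P_{>t}|\Big).$$
This gives the following rule, for $0\le\nu\le3$ and $0<\zeta\le1$.

> **(R)** Suppose a group of steps has stepsize sum at most $C4^a$, with $\|\xi_t\|=\zeta\,O_a(2^a\rho)$ and $P_{>t}=O_a((1+4^a\lambda)^{-2})$. Then it contributes $\zeta\,O_a(2^{(3-\nu)a}\rho^2)$ to $\|J^\nu e\|$.

*Step 3: completed sweeps.* Let steps $u,\dots,v-1$ form $\mathsf S_i$. Within a child of level $a$, we have $\|\xi_t\|=O_a(2^a\rho)$, by adding the diameters of this child and the later ones. By Lemma 3, rule (R) applies to each child with $\zeta=1$. Hence
$$\|J^\nu e\|=O_i(2^{(3-\nu)i}\rho^2)\qquad(\nu=0,1,2).\tag{17}$$

Now $\gamma(x_v)=\|Jr\|\le\|PJy_u\|+\|J^2e\|$. We bound $\|PJy_u\|$ in two ways. It is at most $C2^{-i}\rho$, because $\sqrt\lambda|P|\le C2^{-i}$. It is also at most $\gamma(x_u)+O_i(2^i\rho^2)$, by $Jy_u=\operatorname{grad}\varphi(x_u)-\epsilon_u$, (6) and Lemma 2. Thus
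$$\gamma(x_v)\le\min\{\gamma(x_u),\,C2^{-i}\rho\}+O_i(2^i\rho^2).\tag{18}$$

*Step 4: the errors before a long step.* Let $\mathsf B_l(\alpha)$ be the block that ends at time $t_*+1$, and let $u$ be its starting time. Apply Step 2 with $v=t_*$, that is, to the block without its last step. We claim that
$$\|J^\nu e\|=O_l(2^{(3-\nu)l}\rho^2)\qquad(\nu=0,1,2,3).\tag{19}$$
If $l=0$, then $e=0$. So let $l\ge1$ and $j=j(l)$.

In the head, Lemma 3 gives $|P_{>t}|\le\chi_l^2|P_{\mathsf S_j}|=O_l((1+4^l\lambda)^{-2})$. So (R) applies with $a=l$ and $\zeta=1$.

In the tail, the case $\nu=3$ needs a better diameter bound. Let $\mathsf S_i$, with $i<j$, start at time $u'$. Applying (18) to $\mathsf S_j,\dots,\mathsf S_{i+1}$ gives $\gamma(x_{u'})=O_l(2^{-l}\rho)$. For $t$ in $\mathsf S_i$, (5) at the base point $x_{u'}$ gives
$$\varphi(x_{u'})-\varphi(x_t)\le\gamma(x_{u'})\,O_i(2^i\rho)+O_i(4^i\rho^3)=O_i(2^{i-l}\rho^2).$$
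By (15), the diameter of $\mathsf S_i$ is therefore $2^{(i-l)/2}O_i(2^i\rho)$. The same holds for $i=j$ by Step 1, since $2^{l-j}=O_l(1)$.

Adding diameters, we find $\|\xi_t\|=2^{(i-l)/2}O_i(2^i\rho)$ throughout $\mathsf S_i$. There we also have $|P_{>t}|\le C(1+4^i\lambda)^{-2}$. Indeed, the rest of $\mathsf S_i$ contributes at most 1, and $\mathsf S_{i-1}$ follows if $i>1$. So (R) applies with $a=i$ and $\zeta=2^{(i-l)/2}$. Summing over $i$ proves (19).

*Step 5: the long step.* Let $\theta\le2\cdot4^l$ be the last step of the block. It leads to $\xi_+=-\theta Jr$ and $y_+=(I-\theta J^2)r$. From (16) and (19) we get $\|Jr\|=O_l(2^{-l}\rho)$. Hence $\|\xi_+\|\le CN\rho\le\sqrt\rho$.

Now let $P,Q$ denote the symbols of the whole block. Then (16) and (19) give
$$y_+=Py_u+(I-\theta J^2)Je=Py_u+O_l(4^l\rho^2),$$
$$\xi_+-\xi_u=-QJy_u+(I-\theta J^2)e=-QJy_u+O_l(8^l\rho^2).$$
In particular $\|J\xi_+\|=\|y_+-r\|\le C\rho$. Put $h=\|y_u\|^2-\|Py_u\|^2$. By (5) at $\xi_+$ and $\xi_u$, and by part 3 of Lemma 3,
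$$\varphi(x_{t_*+1})-\varphi(x_u)=-\tfrac h2+O_l(4^l\rho^3),\qquad\|x_{t_*+1}-x_u\|_{x_0}^2\le4\Gamma_lh+O_l(64^l\rho^4).$$
So the left side of (14) exceeds $\varphi(x_u)$ by at most
$$O_l(4^l\rho^3)\le Cc_1w_l^C4^{l-D}\rho^2 .$$
Since $w_l^C2^{l-D}$ is bounded, a small absolute $c_1$ gives (14). This completes the induction and proves (7).

*Step 6: the whole sweep.* Apply (16) and (17) to $\mathsf S_D$, noting that $w_D=1$. By (5),
$$0\le\|y_0\|^2-\|Py_0\|^2\le2\Delta$$
for a suitable $C_1$. Moreover,
$$x_0-z-\Theta\operatorname{grad}\varphi(z)=J(Q-\Theta P)y_0-e-\Theta J^2e .$$
The last two terms have norm at most $CN^3\rho^2$. Lemma 3 gives $\|(Q-\Theta P)y_0\|\le CN^2\sqrt\Delta$, and Lemma 5 gives $\|Jd\|\le C(\rho+\|d\|^2)$. Taking the inner product with $d$ proves (8). ∎

## Appendix C. Proofs for Section 4

**Proof of Proposition 7.** Part 1 follows from the exact expansion of $f$ at $X^\star$ and (9).

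For part 2, put $\varepsilon=\delta/(2p)$, $b_0=\Phi M$ and $\mathcal K=\Phi(\mathcal M_{\le k})$. The set $\mathcal K$ is closed by RPD. Let $\mathcal G$ be the closed set of those $b$ for which some $y\in\mathcal K$ satisfies
$$\|v-b\|^2-\|y-b\|^2\ge\varepsilon\|v-y\|^2\qquad(v\in\mathcal K).$$
By RPD, every $b\in\mathcal G$ gives the growth condition with $\mu=(1-\beta)\varepsilon$.

For each $b'$, choose a nearest point $\Pi(b')\in\mathcal K$ and put $T(b')=(1-\varepsilon)b'+\varepsilon\Pi(b')$. This map has three properties.

- It takes values in $\mathcal G$. Indeed, $y=\Pi(b')$ satisfies $2\langle v-y,b'-y\rangle\le\|v-y\|^2$, and $T(b')-y=(1-\varepsilon)(b'-y)$.
- It satisfies $\|T(b')-T(b'')\|\ge(1-\varepsilon)\|b'-b''\|$, because nearest-point maps are monotone.
- It satisfies $\|T(b')-b_0\|\le(1+\varepsilon)\|b'-b_0\|$, because $b_0\in\mathcal K$.

So $\mathcal G$ occupies at least a fraction $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^p\ge1-\delta$ of every ball centered at $b_0$. The Gaussian law is a mixture of uniform laws on such balls. Hence $\mathbb P(b\in\mathcal G)\ge1-\delta$.

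It remains to check the rank. At a minimizer of rank below $k$, rank-one perturbations force $\nabla f=0$. Then $b\in\Phi(\mathcal M_{\le k-1})+\ker\Phi^*$. This is a null set, since $\dim\mathcal M_{\le k-1}<\dim\mathcal M_k\le\operatorname{rank}\Phi$. ∎

**Proof of Theorem 8.** Normalize as in (2), and put $\omega=\eta/8$. Let
$$\mathcal U=\{x:\ \sqrt{2\kappa W}\le4-\eta/2,\ \ \|E\|\le c\eta\}.$$
For small $c$, Lemma 4 and the growth condition give, on $\mathcal U$,
$$\mathrm D\varphi(x)[d]\ge\omega\varphi,\qquad\|E\|^4\le C\varphi,\qquad W\le C\kappa\varphi.\tag{20}$$

We track $\mathcal L=W+\tau\varphi$, with a nondecreasing weight $\tau$, and maintain
$$\mathcal L\le(1+\eta/16)^2\,W(x_0).\tag{21}$$
Note that $(4-\eta)(1+\eta/16)^2\le4-\eta/2$. So under (21), and for small $c_\eta$, every point with $\sqrt W\le(1+\eta/16)\sqrt{\mathcal L}$ lies in $\mathcal U$.

We will choose, in this order and depending only on $\eta$, a large $K$, a large integer $\tau_1$, a small $c_2$ and a small $c_\eta$.

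*Initial phase.* For a unit step from $x\in\mathcal U$, expand the quadratic $W$ and use Lemmas 2 and 4. This gives
$$W(x_+)\le W(x)-\mathrm D\varphi(x)[d]+C\gamma\|E\|^2+2\gamma^2,\qquad\varphi(x_+)\le\varphi(x)-\tfrac12\gamma^2.\tag{22}$$
By (3) and $\gamma^2\le\varphi/8$, it follows that $W(x_+)\le W(x)-\frac12\varphi(x)+C\|E\|^4$.

Take $2\tau_1$ unit steps, with weight $\tau=t/2$ at time $t$. Then $\mathcal L_{t+1}\le\mathcal L_t+C\mathcal L_t^2$ and $\mathcal L_0=W(x_0)\le c_\eta^2$. For small $c_\eta$, (21) holds throughout this phase.

*Part (i).* Continue with unit steps and keep $\tau=\tau_1$. By (20) and (22), for large $\tau_1$,
$$\mathcal L_+-\mathcal L\le-\omega\varphi+C\gamma\sqrt\varphi-(\tau_1/2-2)\gamma^2\le-\tfrac\omega2\varphi .$$
So (21) persists. Since $\mathcal L\le(C\kappa+\tau_1)\varphi$, the stated rate follows. The second inequality in (22) is the Armijo condition.

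*Part (ii).* If $c_2\kappa<\tau_1$, then $\kappa$ is bounded in terms of $\eta$, and part (i) suffices. Otherwise, starting from $\tau=\tau_1$, repeat the following stage.

> Let $N=2^D$ be the largest power of two with $KN^2\le\tau$. Run the sweep $\mathsf S_D$ of depth $D$. Replace $\tau$ by $\min\{\tau+\omega N^2/16,\ c_2\kappa\}$.

These stepsizes do not depend on the iterates. Consider a stage from $x$ to $z$, with (21) valid at $x$, and put $\rho^2=\varphi(x)$. Since $\tau\rho^2\le\mathcal L\le8/\kappa$,
$$N^2\rho\le\tau\rho\le\sqrt{8c_2},\qquad N\rho\le\sqrt{\mathcal L/K},\qquad N\ge\tfrac12\sqrt{\tau_1/K}.\tag{23}$$
So Proposition 6 applies for small $c_2$. As $\sqrt W$ is a norm of $E$, (7) shows that all iterates of the stage have $\sqrt W\le(1+C/\sqrt K)\sqrt{\mathcal L}$. For large $K$ they lie in $\mathcal U$.

Let $d$ be the direction of Lemma 4 at $z$. By (20), $\|d\|_z^2\le C\|\pi(z)-X^\star\|^2\le C\rho$. Convexity of $W$ in $X$, with Lemmas 2 and 4, gives
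$$W(x)-W(z)\ge\langle d,x-z\rangle_z-CN\rho^2-CN^2\rho^{5/2}.$$
Now insert (8), and use (20), $\Theta\ge N^2$ and $\varphi(z)\ge\rho^2-\Delta$:
$$W(z)-W(x)\le-\omega N^2(\rho^2-\Delta)+CN^2\rho\sqrt\Delta+CN^2\rho^2\big(N^{-1}+N\sqrt\rho\big).$$
By Young's inequality and (23), our choice of constants gives
$$W(z)-W(x)\le-\tfrac\omega2N^2\rho^2+KN^2\Delta .$$
By the definition of $\Delta$ and (23), for small $c_2$,
$$\tau\varphi(z)-\tau\varphi(x)=-\tau\Delta+C_1\tau N^2\rho^3\le-KN^2\Delta+\tfrac\omega4N^2\rho^2 .$$
Raising $\tau$ adds at most $\frac\omega8N^2\rho^2$, because $\varphi(z)\le2\rho^2$. Altogether,
$$\mathcal L_+\le\mathcal L-\tfrac\omega8N^2\rho^2.\tag{24}$$
In particular, (21) persists.

A stage has at most $C\sqrt\tau$ steps. Until the cap is reached, it multiplies $\tau$ by at least $1+\omega/(64K)$. So $\tau=c_2\kappa$ after at most $C_\eta\sqrt\kappa$ steps.

From then on $N^2\ge c_2\kappa/(4K)$, and $\mathcal L\le C\kappa\rho^2$ by (20). By (24), each further stage reduces $\mathcal L$ by a factor depending only on $\eta$, in at most $C\sqrt\kappa$ steps. Since $\|E\|^2\le C\mathcal L$ at every iterate of a stage, the rate follows. The bound on $f$ is part 3 of Lemma 2. ∎

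**Proof of Proposition 9.** *Part 1.* Choose unit vectors $u,v\in\mathbb R^2$ at an angle $\vartheta$ with $\sin^2\vartheta=2(1-\beta^2)$. Put $X^\star=\operatorname{diag}(I_{k-1},uu^{\mathrm T})$ and $X=\operatorname{diag}(I_{k-1},vv^{\mathrm T})$, padded with zeros. Then
$$\|E\|=\sqrt2\sin\vartheta=\frac{4\sqrt\kappa}{\kappa+1}.$$
The component of $E$ normal at $X$ has norm $\sin^2\vartheta$. So the tangent component $E_T$ has norm $\beta\|E\|$.

Let $\mathcal S$ be the orthogonal reflection of $\mathbb R^{m\times n}$ that exchanges $E$ and $E_T/\beta$. Put $\mathcal A=I-\beta\mathcal S$, whose eigenvalues are $1\pm\beta$. Then $\nabla f(X)=E-E_T$ is normal at $X$, so (1) fixes $X$.

*Part 2.* We may assume $m-k\ge2$. Put $\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, so that $\varrho+1/\varrho=2/\beta$. Let $A$ be the tridiagonal matrix of order $m-k$ with off-diagonal entries $-\beta/2$ and diagonal $(1,\dots,1,1-\beta\varrho/2)$. Then $\|A-I\|_2\le\beta$. For $v=(\varrho,\varrho^2,\dots,\varrho^{m-k})^{\mathrm T}$, the vector $Av$ is supported on its first entry. Take
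$$\mathcal AZ=\operatorname{diag}(I_k,A)Z,\qquad X_0=\operatorname{diag}(I_k,0),\qquad X^\star=X_0+\varepsilon\binom0v e_1^{\mathrm T}.$$
If $X$ is supported on the first $k+t$ rows, then $\nabla f(X)$ is supported on the first $k+t+1$ rows. By induction, $X_t$ is supported on the first $k+t$ rows. For $t\le(m-k)/2$, this gives
$$\|X_t-X^\star\|^2\ge\varepsilon^2\sum_{i=t+1}^{m-k}\varrho^{2i}\ge\tfrac12\varrho^{2t}\varepsilon^2\|v\|^2.\qquad∎$$

**Proof of Proposition 10.** Normalize as in (2). Theorem 8 with $\eta=1$ covers all $\kappa$ above an absolute constant. For the remaining $\kappa$, it suffices to prove the rate $1-c/\kappa$.

Put $F=P_{U^\star}EP_{V^\star}$ and $Y=P_U\nabla W+\nabla WP_V-E$. The columns of $Y$ lie in the span of those of $X$ and $X^\star$, so $\operatorname{rank}Y\le2k$. The four blocks of $Y$ relative to $X$ are
$$P_U(E-F)P_V,\qquad-\tfrac12P_UFP_V^\perp,\qquad-\tfrac12P_U^\perp FP_V,\qquad P_U^\perp EX^{\star\dagger}EP_V^\perp .$$
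The projectors of $X$ and $X^\star$ differ by at most $\|E\|$, and $E-F=P_{U^\star}^\perp E+P_{U^\star}EP_{V^\star}^\perp$. Hence
$$\|Y\|^2\le\|E\|^2\big(2\|E-F\|^2+\tfrac12\|F\|^2+\|E\|^2\big)=6W\|E\|^2.$$

The set $\{W\le1/(8\kappa)\}$ contains $X_0$. On it, Cauchy–Schwarz for $\mathcal A$ gives
$$\langle\operatorname{grad}W,\operatorname{grad}\varphi\rangle_x=\langle\mathcal AE,E+Y\rangle\ge2\big(1-\sqrt{6\kappa W}\big)\varphi\ge\varphi/4 .$$
On this set we also have $\sigma_k(X)\ge\frac14$ and $\gamma^2\le4L\varphi$. For a small absolute stepsize $\theta$, therefore,
$$W(x_+)\le W(x)-\theta\varphi/4+C\theta^2\varphi\le(1-c/\kappa)\,W(x).\qquad∎$$
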